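# Exact MAP Inference with Ratio Losses at Bounded Treewidth: An $O(M^{5/2})$ Algorithm and a Conditional Quadratic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a structured predictor for the F-measure requires MAP inference with a global term that depends on two counts. For $M$ variables, fixed treewidth and a fixed number of labels, the algorithm of Bauer and Nakajima takes $O(M^5)$ time, and $O(M^3)$ on chains. We ask how far these exponents can be lowered. We give a deterministic exact algorithm that uses $O(M^{5/2})$ arithmetic operations for arbitrary real scores. It covers margin and slack scaling with precision, intersection over union, and the $F_\beta$-loss for fixed rational $\beta^2$. Its main step replaces the convolution of messages by triangle listing in sparse graphs. Conversely, under the Orthogonal Vectors hypothesis, none of these problems can be solved in time $O(M^{2-\delta})$, even on first-order chains with binary labels. Under that hypothesis the optimal exponent lies between $2$ and $5/2$.

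**Index Terms:** MAP inference, loss augmented inference, F-measure, treewidth, fine-grained complexity.

## I. Introduction

The junction tree algorithm finds a maximum a posteriori (MAP) assignment of a Markov random field in linear time when the treewidth and the number of labels are fixed. Training a structural support vector machine (SSVM) [1] requires more. The score $F$ is combined with a loss $\Delta$, and one maximises $F+\Delta$ (margin scaling) or $F\cdot\Delta$ (slack scaling). Several common losses, including the $F_\beta$-loss, are ratios of two counts and couple all the variables.

Bauer and Nakajima [2], extending [3], handle such terms by attaching partial counts to the messages. For $M$ variables, $N$ labels, treewidth $\tau$ and $R$ values of the counts, their algorithm takes $O(MN^{\tau+1}R^2)$ time. One factor $R$ disappears on chains. Two counts give $R=O(M^2)$, so the exponent of $M$ is $5$ in general and $3$ on chains. Cubic time is a natural barrier, since it is the cost of writing down one message per variable.

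In this paper we break that barrier and limit further progress. For fixed $N$ and $\tau$, we solve the problem exactly in $O(M^{5/2})$ operations, with no assumption on the scores (Theorem 1 and Corollary 1). We then show that the exponent cannot be below $2$ under the Orthogonal Vectors hypothesis, already for binary sequence tagging (Theorem 2).

The choice of hypothesis matters. Quadratic lower bounds for related problems were based on (min,+)-convolution [4], which is now known to take truly subquadratic time [5]. For scores of logarithmic bit length, losses that depend on one count inherit this speed-up. Our lower bound separates the F-measure from all of them.

Section II states the problem and Section III presents the algorithm. Section IV applies it to loss functions, and Section V gives the lower bound. We discuss earlier work in Section VI and conclude in Section VII. The longer proofs are in the appendices.

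## II. Problem Setting

Let $\mathbf y=(y_1,\dots,y_M)$, where each variable has at most $N$ labels. We are given a clique tree of width $\tau$ with $K=O(M)$ clusters, and a score

$$F(\mathbf y)=\sum_C f_C(\mathbf y_C)$$

with real factors. After the node cloning of [2], every cluster has at most three neighbours.

**Definition 1 (Count).** A *count* is a function $\sum_C g_C(\mathbf y_C)$ on the same clique tree whose factors take integer values in $[-\kappa,\kappa]$.

Throughout, $N$, $\tau$ and $\kappa$ are constants. A function is *quasi-convex* if its sublevel sets are convex.

**Problem 1.** Given $F$ and two counts $S,T$, maximise

$$H\big(F(\mathbf y),S(\mathbf y),T(\mathbf y)\big).$$

For each $s$, we assume that $(t,f)\mapsto H(f,s,t)$ is non-decreasing in $f$ and quasi-convex on the convex hull of $\{(T(\mathbf y),F(\mathbf y)):S(\mathbf y)=s\}$.

This is the problem of [2] for two counts, with quasi-convexity as an added assumption. The dependence on $s$ is unrestricted. We charge one step for an arithmetic operation, a comparison or an evaluation of $H$.

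## III. Exact Inference for Problem 1

### A. The Idea on a Chain

Cut a chain into three segments, fix the labels at the cuts, and ignore $T$ for now. For each total $s$ we want the best way to split $s$ among the segments.

In an optimal split, any two segments must be optimal for their own total. If ties are broken consistently, two segments have only $O(M)$ optimal pairs, one per total. Regard these pairs as edges of a graph. Every optimal triple is then a triangle, and a graph with $O(M)$ edges has only $O(M^{3/2})$ triangles.

For one count this gains nothing, because finding the optimal pairs is itself a convolution. The gain appears with the second count. By quasi-convexity, it suffices to solve the one-count problem with scores $F+\lambda T$ for all real $\lambda$. As $\lambda$ grows, the optimal pair for a given total changes only $O(M)$ times, since its $T$-value increases at every change. Hence $O(M)$ sparse graphs cover all values of $\lambda$, and together they contain $O(M^{5/2})$ triangles. The optimal pairs are obtained in the same way from pairs of shorter segments.

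### B. Merging Tables by Triangle Listing

We represent a partial assignment by a point $(s,t,f)\in\mathbb Z^2\times\mathbb R$. A finite set $X$ of points is *$m$-bounded* if $|s|,|t|\le m$ throughout $X$.

A point *leads $X$ at $\lambda$* if it maximises $(f+\lambda t,\;t)$ lexicographically among the points of $X$ with the same $s$. The values $\lambda$ at which it leads form its *lifetime*, an interval $[\lambda^-,\lambda^+)$ whose ends may be infinite. A *leader* is a point with a non-empty lifetime. For fixed $s$, the leaders are the vertices of the upper convex hull in the $(t,f)$-plane, and their lifetimes are disjoint. There is at most one leader for each $(s,t)$.

Fix sets $X_1,\dots,X_k$ and an index $k_0$. For non-empty $I\subseteq\{1,\dots,k\}$, let $X_I=\sum_{i\in I}X_i$ be the Minkowski sum.

**Definition 2 (Table).** A tuple $(x_i)_{i\in I}$ with $x_i=(s_i,t_i,f_i)\in X_i$ is *canonical* if its sum is a leader of $X_I$ and, among tuples with that sum, it lexicographically maximises the key

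$$\Big(\sum_{i\in I,\ i\le k_0}s_i,\ \ (s_i)_{i\in I}\Big).\tag{1}$$

The *table* of $I$ lists the canonical tuples with the lifetimes of their sums.

For $|I|=2$, the key selects the decomposition whose first summand has the largest $s$. Pair tables therefore do not depend on $k_0$. We prove the next two lemmas in Appendix A.

**Lemma 1.** *Every leader of $X_I$ has exactly one canonical tuple. If the sum of a canonical tuple leads at $\lambda$, then each non-empty subtuple is canonical and its sum leads at $\lambda$.*

**Lemma 2.** *Let $k\ge2$ be constant and let $X_1,\dots,X_k$ be $m$-bounded. From the tables of all pairs, the table of $\{1,\dots,k\}$ can be computed in $O(m^{5/2})$ time and $O(m^2)$ space.*

### C. The Algorithm on Clique Trees

A *piece* is a connected set of clusters with at most three tree edges leaving it. Let $\ell=\lceil\log_2K\rceil$. We use a hierarchy of a standard kind (compare [6]).

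**Lemma 3.** *There are partitions $\mathcal P_0,\dots,\mathcal P_\ell$ of the clique tree into pieces, computable in $O(K\log K)$ time, such that:*

1. *$\mathcal P_j$ has $O(K/2^j)$ pieces, each with at most $2^j$ clusters;*
2. *each piece of $\mathcal P_{j+1}$ is a union of at most $13$ pieces of $\mathcal P_j$;*
3. *$\mathcal P_\ell$ consists of the whole tree.*

The *boundary* of a piece is the union of the sepsets on the edges leaving it. A *block* $A$ of level $j$ is a piece of $\mathcal P_j$ together with an assignment to its boundary. Each extension of this assignment to the piece gives a point, obtained by summing the factors of $S$, $T$ and $F$ over the piece. Let $X_A$ be the set of these points. At each level we add an empty block $\varnothing$ with $X_\varnothing=\{0\}$, whose only child is the empty block below it.

By the running intersection property, a variable shared by two disjoint pieces is in the boundary of both. Consequently

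$$X_A=\bigcup\,\big(X_{A_1}+\dots+X_{A_k}\big).\tag{2}$$

Here $A_1,\dots,A_k$ are blocks on the subpieces of $A$. The union ranges over the $O(1)$ joint assignments to their boundaries that agree with $A$.

**Algorithm 1: Inference with pair tables**

1. Compute the table of every ordered pair of level-$0$ blocks by enumeration.
2. For $j=1,\dots,\ell$ and every ordered pair $(A,B)$ of level-$j$ blocks:
   - Expand $X_A+X_B$ by (2) into $O(1)$ sums of at most $26$ sets.
   - Apply Lemma 2 to each sum. List the children of $A$ first, and let $k_0$ be their number.
   - From the results, keep the leaders of $X_A+X_B$, each with the decomposition whose $A$-part has the largest $s$.
3. For the top block $A$, evaluate $H$ on the table of $(A,\varnothing)$ and backtrack from the best entry.

The blocks $A$ and $B$ need not be adjacent or compatible. Their table describes only the Minkowski sum of two point sets. Appendix B proves Lemma 3 and the following theorem.

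**Theorem 1.** *For constant $N$, $\tau$ and $\kappa$, Algorithm 1 solves Problem 1 exactly in $O(M^{5/2})$ time and $O(M^2)$ space.*

Apart from evaluating $H$, the algorithm only adds scores and compares ratios of a score difference to an integer of size $O(M)$. It therefore needs only $O(\log M)$ bits beyond those of fixed-point input scores. The hidden constant is large and grows as $N^{O(\tau+1)}$, so we claim only an asymptotic improvement.

## IV. Application to Ratio Losses

A *ratio loss* has the form $\Delta=U/V$ for counts $U\ge0$ and $V>0$.

**Corollary 1.** *For constant $N$, $\tau$ and $\kappa$, margin and slack scaling with a ratio loss can be solved exactly in $O(M^{5/2})$ time.*

*Proof.* For margin scaling take $(S,T)=(V,U)$. Then $H=f+t/s$ is affine in $(t,f)$. For slack scaling take $(S,T)=(U,V)$. Then $H=fs/t$ has the convex sublevel sets $\{fs\le\theta t,\ t>0\}$. Both functions are non-decreasing in $f$. ∎

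For a binary prediction $\mathbf y$ and ground truth $\mathbf y^*$, define the counts

$$TP=\sum_i y_iy_i^*,\qquad FP=\sum_i y_i(1-y_i^*),\qquad FN=\sum_i(1-y_i)y_i^*.$$

For fixed integers $a\ge0$ and $b,c>0$, consider the loss

$$\Delta=\frac UV,\qquad U=a\,FN+b\,FP,\qquad V=U+c\,TP.\tag{3}$$

This family contains three of the two-count losses in Table I of [2].

| Loss | $(a,b,c)$ |
|---|---|
| Precision | $(0,1,1)$ |
| Intersection over union | $(1,1,1)$ |
| $F_\beta$-loss with $\beta^2=a/b$ | $(a,b,a+b)$ |

In (3), only the all-zero labelling can have $V=0$, and we may then give it any loss in $[0,1]$. This does not affect the algorithm. In margin scaling it is alone in the slice $s=0$. In slack scaling the rest of that slice has objective $0$, and both ends of the slice's hull are inspected.

The generalisation-bound objective of [2] is not quasi-convex, and Theorem 1 does not cover it.

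## V. A Quadratic Lower Bound

In the Orthogonal Vectors (OV) problem we are given $\mathbf p_1,\dots,\mathbf p_n,\mathbf q_1,\dots,\mathbf q_n\in\{0,1\}^d$. We must decide whether some $\mathbf p_\alpha$ is orthogonal to some $\mathbf q_v$. The *OV hypothesis* states that no algorithm, even a randomised one, does this in time $n^{2-\delta}d^{O(1)}$ for any $\delta>0$. It follows from the randomised Strong Exponential Time Hypothesis [7]. In this section, scores are fixed-point numbers with $O(\log M)$ bits and algorithms run on a word RAM.

**Theorem 2.** *Fix a loss of the form (3), either margin or slack scaling, and $\delta>0$. Under the OV hypothesis, the optimal value cannot be computed in time $O(M^{2-\delta})$, even up to additive error $M^{-5}$. This holds for first-order chains with binary labels and position-dependent factors.*

The proof is in Appendix C. It uses the fact that a unit change in the numerator is worth the reciprocal of the denominator. Local parts of the chain can therefore read the value of the denominator, which we use to select $\mathbf p_\alpha$. The denominator must also equal the sum of its local contributions. We use this equation to make all parts of the chain agree on $\mathbf q_v$.

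For comparison, we record what fast convolution gives. The argument, in Appendix D, is similar to the one for tree sparsity in [4].

**Proposition 1.** *Let $1<\theta\le2$. Suppose that the (max,+)-convolution of two sequences of $m$ polynomially bounded integers takes $O(m^\theta)$ time. For constant $N$, $\tau$ and $\kappa$:*

1. *every objective $H(F,S)$ with one count that is non-decreasing in $F$ can be maximised in $\tilde O(M^\theta)$ time;*
2. *margin scaling with a ratio loss takes $\tilde O(M^{1+\theta})$ time.*

Alman and Vassilevska Williams [5] prove that some $\theta<2$ is attainable. Under the OV hypothesis, the losses (3) are thus strictly harder than every one-count objective, including slack scaling with the Hamming loss.

Part 2 would need $\theta=3/2$ to match Theorem 1, which to our knowledge has not been achieved. It also shows that raising the exponent in Theorem 2 for margin scaling would give a superlinear lower bound for convolution under the OV hypothesis.

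## VI. Related Works

Joachims [8] gave a quadratic algorithm for losses such as $F_\beta$ when the score has only unary factors. Ranjbar et al. [9] treat structured models through piecewise linear approximations of the loss. The closest exact methods are [2] and [3].

Kumabe et al. [10] avoid convolutions in tree knapsack problems. Their cost is linear in the capacity, but its exponent in the tree size depends on the automaton describing the constraints. With $M^2$ count values, their bound is at least cubic. The best worst-case bound we know how to derive from earlier results is Proposition 1.

Several ingredients of our algorithm are known. The fractional structure of the F-measure is exploited in [11], and parametric envelopes at bounded treewidth are studied in [12]. Deng, Mao and Zhong [13] use the closure of lexicographically optimal solutions under taking subsolutions for unbounded knapsack problems. Triangle listing is classical [14]. Our contribution is to combine these through tables for all pairs of blocks, whose cost is shared among all values of the parameter.

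Backurs and Tzamos [15] study the hardness of the Viterbi problem in the number of labels, whereas we fix two labels and vary the length. Abboud et al. [16] prove lower bounds for Subset Sum and for disjunctions of its instances. Like them, we enforce many equalities with one linear equation, using a convexity idea that goes back to Behrend. We are not aware of an earlier superlinear lower bound in $M$ for F-measure inference on chains.

## VII. Conclusion

At fixed treewidth and number of labels, exact inference with ratio losses can be done faster than writing down all the messages of the constrained junction tree algorithm. The exponents $5$ and $3$ of [2] both fall to $5/2$. For the losses (3), they cannot fall below $2$ under the OV hypothesis. We have not closed the gap between $2$ and $5/2$.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose that the sum of a tuple leads $X_I$ at $\lambda$, and let $J\subseteq I$ be non-empty. Then the partial sum over $J$ leads $X_J$ at $\lambda$. Otherwise we could replace that subtuple by a better one with the same total $s$, which would improve the whole sum.

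In particular, each $x_i$ leads $X_i$ at $\lambda$ and is determined by $s_i$. The key (1) contains every $s_i$, so its maximiser is unique.

Finally, suppose that a subtuple of a canonical tuple were not canonical. Replace it by the canonical subtuple with the same sum. This increases the first entry of (1), or preserves that entry and increases $(s_i)_{i\in I}$ lexicographically. Both outcomes are contradictions. ∎

*Proof of Lemma 2.* We compute the tables of all subsets $I$ in order of size. For $|I|\ge3$, partition $I$ into non-empty sets $I_1,I_2,I_3$. The tables of $I_1\cup I_2$, $I_1\cup I_3$ and $I_2\cup I_3$ are already known.

*The graph.* Regard each entry of these three tables as an edge between its two subtuples. By Lemma 1 the subtuples are canonical, so a vertex is identified by its part and its totals $(s,t)$. We obtain a simple tripartite graph with $O(m^2)$ edges, each with a lifetime.

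Every triangle gives a tuple in $\prod_{i\in I}X_i$. Conversely, by Lemma 1, every canonical tuple for $I$ gives a triangle whose three lifetimes have a common point.

*Snapshots.* Sort the edges by $\lambda^-$, breaking ties arbitrarily, and cut the list into $O(m)$ batches of at most $m$ edges. Consider a batch whose first edge has $\lambda^-=\xi$. Its *snapshot* consists of the batch and all earlier edges with $\lambda^+>\xi$.

These earlier edges satisfy $\lambda^-\le\xi<\lambda^+$. Each table has at most one such edge per value of $s$. A snapshot therefore has $O(m)$ edges, and it is obtained from the previous snapshot in $O(m)$ time.

Take a triangle whose lifetimes all contain $\lambda$, and consider the batch of its last edge. Then $\xi\le\lambda$, while all three edges have $\lambda^+>\lambda$. The whole triangle thus lies in this snapshot.

*Listing and filtering.* The triangles of a graph with $e$ edges can be listed in $O(e^{3/2})$ time and $O(e)$ space [14]. Doing this in every snapshot takes $O(m^{5/2})$ time and produces candidates that include all canonical tuples.

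For each total $(s,t)$, keep the candidate with the largest $f$, breaking ties by (1). This takes constant time per candidate and an array of size $O(m^2)$. Then compute the upper hull for each $s$ by a linear scan.

All candidate sums lie in $X_I$, and they include all its leaders. The hulls therefore give exactly the leaders of $X_I$, with their lifetimes and canonical tuples. There are only constantly many subsets $I$. ∎

## Appendix B: Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* A tree with non-negative node weights has a *centroid*: a node whose removal leaves components of at most half the total weight. It can be found in linear time.

We obtain $\mathcal P_j$ from $\mathcal P_{j+1}$. Keep every piece with at most $2^j$ clusters. In any other piece, make a centroid for unit weights into a singleton piece. At most three components remain, each with at most $2^j$ clusters and at most four leaving edges.

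In each component, weight a cluster by its number of leaving edges and again split off a centroid. Each remaining part has at most $2+1$ leaving edges. Singletons also have at most three. This gives at most $1+3\cdot4=13$ pieces.

At most $K/2^j$ pieces are split. Hence $|\mathcal P_j|\le|\mathcal P_{j+1}|+12K/2^j$, which gives $|\mathcal P_j|=O(K/2^j)$. Each level takes linear time. ∎

*Proof of Theorem 1.* We first show by induction on the level that the pair tables are correct. Let $z$ be a leader of $X_A+X_B$ with canonical decomposition $z=x+x'$. This decomposition occurs in one of the sums obtained from (2). That sum is a subset of $X_A+X_B$, so $z$ is also one of its leaders.

Its canonical tuple for $z$ maximises the $s$-value of the $A$-part, by the first entry of (1). By the uniqueness in Lemma 1, its two parts are $x$ and $x'$. The candidates in step 2 therefore include the whole table of $(A,B)$. The filtering of Appendix A extracts it.

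Next, let $(s,t,f)$ be the point of any assignment. It lies on or below a point $(s,t,\hat f)$ of the upper hull, which is a convex combination of at most two leaders. Monotonicity gives $H(f,s,t)\le H(\hat f,s,t)$. By quasi-convexity, one of these leaders is at least as good. Step 3 thus finds the optimum.

Level $j$ has $O((K/2^j)^2)$ pairs of blocks, and its sets are $\kappa2^j$-bounded. The total time is of order

$$\sum_{j=0}^{\ell}\Big(\frac K{2^j}\Big)^2\,2^{5j/2}=K^2\sum_{j=0}^{\ell}2^{j/2}=O(M^{5/2}).$$

The tables of one level occupy $O(K^2)$ space, and only two levels are needed at a time. For backtracking, we retain the tables of all pairs $(A,\varnothing)$, storing with each entry the child blocks and the tuple that produced it. By Lemma 1, each component of this tuple occurs in the retained table of its child. These tables occupy $\sum_jO(K2^j)=O(K^2)$ space. ∎

## Appendix C: Proof of Theorem 2

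We reduce OV to a chain of length $M=O(nd(d+\log n))$. We first use hard constraints and rational scores, and remove both in Step 6.

Append to each $\mathbf p_\alpha$ its complement, and append $d$ zeros to each $\mathbf q_v$. Orthogonality is unchanged, the dimension is $2d$, and each $\mathbf p_\alpha$ has exactly $d$ ones. Put

$$B=\lfloor\log_2n\rfloor+1,\qquad r=2d+B+1,\qquad W=2dn+d(n-1)+2^B-1.$$

**Step 1: A common objective.** Define

$$(S,T)=\frac{(V,U)}{bc}\ \text{ for margin scaling},\qquad (S,T)=\frac{(U,-V)}{bc}\ \text{ for slack scaling},$$

and let $J=F+T/S$. The margin objective equals $J$. When $U>0$, the slack objective equals $1+J\Delta$.

For fixed $\mathbf y^*$, the map $(TP,FP)\mapsto(U,V)$ is affine with determinant $-bc$. By Cramer's rule, any integer change $(s,t)\ne0$ of $(S,T)$ results from an integer change $(\delta_1,\delta_2)$ of $(TP,FP)$ of size $O(|s|+|t|)$.

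A *switch* with increment $(s,t)$ is a run of $|\delta_1|$ positions with true label $1$ and $|\delta_2|$ positions with true label $0$. Constraints between neighbours make the run depend on a single bit $x$. A position has label $x$ if its $\delta_i$ is positive, and $1-x$ otherwise. Turning $x$ on adds $(s,t)$ to $(S,T)$. Scores on a switch and constraints between consecutive switches are factors of a binary first-order chain.

Let $\rho$ be the value of $T/S$ when $TP=FP=FN>0$. It depends only on the loss and the scaling. Put $h=\lceil r+\rho\rceil$. We use two kinds of switches:

- *Weight switches* have increment $(w,hw)$ for a positive integer weight $w$. Their weights will sum to $W$.
- *Tick switches* have increment $(0,-1)$ or $(0,-2)$. There will be at most $6(r+1)W$ of them.

Their total length is $O(rW)$, with a constant depending only on $a,b,c$. Choose a multiple $L=O(rW)$ of $bc$ that is at least twice this bound and at least $cW$. Append positions with forced labels so that $TP=FP=FN=L$ when all switches are off. Then $M=O(rW)$, and every setting of the switches has $\Delta=\Omega(1)$.

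Let $(S_0,T_0)$ be the value of $(S,T)$ with all switches off. Both entries are integers, $S_0\ge W$, and $T_0=\rho S_0$. Write $s\in\{0,\dots,W\}$ for the total weight switched on, and $E$ for the total decrease of $T$ caused by tick switches. With $\sigma_j=S_0+j$, we have

$$\frac TS=h-\frac{hS_0-T_0+E}{\sigma_s}.\tag{4}$$

**Step 2: Making all values of $s$ equally good.** Put $\mu=(h-\rho)/S_0$, so that $r\le\mu S_0<r+1$. For $0\le j\le W$, define

$$w_j=\lfloor\mu\sigma_j^2\rfloor,\qquad \phi_j=\mu\sigma_j+\frac{w_j}{\sigma_j}.$$

Note that $w_0=hS_0-T_0$. For $1\le j\le W$, define

$$k_j=w_j-w_{j-1},\qquad \pi_j=\frac{\phi_j-\phi_{j-1}}{k_j}.$$

Since $k_j$ is within $1$ of $\mu(2\sigma_j-1)$, we have $r\le k_j\le3\mu\sigma_j\le6(r+1)$. Using $\mu\sigma_j\ge2$, direct calculation gives

$$k_j\Big(\pi_j-\frac1{\sigma_j}\Big)=\mu-\frac{w_{j-1}}{\sigma_{j-1}\sigma_j}\ge\frac\mu{\sigma_j},$$

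$$k_j\Big(\frac1{\sigma_{j-1}}-\pi_j\Big)=\frac{w_j}{\sigma_{j-1}\sigma_j}-\mu\ge\frac{\mu\sigma_j-1}{\sigma_{j-1}\sigma_j}\ge\frac\mu{2\sigma_j}.$$

With $\gamma=1/(24S_0^2)$, it follows that

$$\frac1{\sigma_j}+\gamma\le\pi_j\le\frac1{\sigma_{j-1}}-\gamma.\tag{5}$$

For each $j$, Step 3 will create $k_j$ binary quantities called *ticks of level $j$*. Each is a sum of one or two tick switches, and $E$ will be the number of ticks that are on. We set

$$F=\phi_0-h-\mu(S_0+s)+\sum_{\text{ticks on}}\pi_{\text{level}}+F',$$

where $F'$ is a small term defined in Step 4. The other terms are affine in the switches, so they need only unary factors. By (4),

$$J=F'+\phi_0-\mu\sigma_s-\frac{w_0}{\sigma_s}+\sum_{\text{ticks on}}\Big(\pi_{\text{level}}-\frac1{\sigma_s}\Big).$$

Call a tick of level $j$ *correct* if it is on exactly when $j\le s$. If all ticks are correct, the last sum equals $\phi_s-\phi_0-(w_s-w_0)/\sigma_s$, and so $J=F'$. By (5), each incorrect tick lowers the sum by at least $\gamma$. Thus

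$$J=F'\ \text{ if all ticks are correct},\qquad J\le F'-\gamma\ \text{ otherwise}.\tag{6}$$

**Step 3: Reading a function of $s$.** Let $\chi:\{0,\dots,W\}\to\{0,1\}$ satisfy $\chi(0)=0$. Let $j_1<\dots<j_p$ be the indices with $\chi(j)\ne\chi(j-1)$.

A *sensor* for $\chi$ is a chain of tick switches $x_1,\dots,x_p$ in which no two neighbours are both on. Put $x_{p+1}=0$, and declare $e_i=x_i+x_{i+1}$ to be a tick of level $j_i$. Accordingly, $x_1$ has increment $(0,-1)$ and the other switches have increment $(0,-2)$. The output of the sensor is

$$x_1=e_1-e_2+e_3-\cdots.$$

If $p=0$, the output is the constant $0$.

Let $l$ be the number of indices $j_i\le s$. The correct ticks are $e_1=\dots=e_l=1$ and $e_i=0$ for $i>l$. They are realised by turning on exactly $x_l,x_{l-2},\dots$. With correct ticks, the output is $l\bmod2=\chi(s)$.

We will use $r$ sensors. Each contains at most one tick of each level, and $k_j\ge r$. The remaining ticks are unconstrained single switches with increment $(0,-1)$.

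**Step 4: Encoding the vectors.** A *dial* is a chain of weight switches $z_1\ge z_2\ge\cdots$. Its *position* is the number of switches that are on. Any positive position can be forbidden by one local constraint. Any function of the position is a constant plus unary scores, by telescoping. We use:

- for each $i\le2d$, a dial of $n$ switches of weight $1$, with position $v_i$, where a position $v\ge1$ is allowed only if $\mathbf q_v[i]=0$;
- one dial of $n-1$ switches of weight $d$, whose position we write as $n-v_0$ with $1\le v_0\le n$;
- single switches $u_0,\dots,u_{B-1}$, where $u_l$ has weight $2^l$.

The weights sum to $W$, and

$$s=\sum_{i=1}^{2d}v_i+d(n-v_0)+\sum_l2^lu_l.\tag{7}$$

All sensor functions vanish unless $s=dn+\alpha$ with $1\le\alpha\le n$. On that range we define them, and constrain their outputs, as follows:

- One sensor has value $1$. Its output is forced to be $1$.
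- For each $l<B$, one sensor has as its value bit $l$ of $\alpha$. Its output must equal $u_l$.
- For each $i\le2d$, one sensor has value $\mathbf p_\alpha[i]$. Its output must equal the first switch of dial $i$.

Place each sensor in reverse order immediately before the switch or dial that it controls. All constraints are then unary or between neighbours. Finally, set

$$F'=\varepsilon\Big(dv_0^2-\sum_{i=1}^{2d}v_i^2\Big),\qquad\varepsilon=\frac\gamma{2dn^2}.$$

Then $F'\le\gamma/2$ always holds, and $\varepsilon=\Omega(M^{-4})$.

**Step 5: Correctness.** Consider a labelling that satisfies the constraints. If some tick is incorrect, (6) gives $J\le-\gamma/2\le-\varepsilon$.

Otherwise the first sensor forces $s=dn+\alpha$ for some $1\le\alpha\le n$. The bit sensors force $\sum_l2^lu_l=\alpha$, so (7) becomes $\sum_{i\ge1}v_i=dv_0$. The remaining sensors force $v_i>0$ for exactly the $d$ coordinates with $\mathbf p_\alpha[i]=1$. Therefore

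$$J=F'=-\varepsilon\sum_{i:\ \mathbf p_\alpha[i]=1}(v_i-v_0)^2.$$

Either $J\le-\varepsilon$, or all these dials are at position $v_0$ and $J=0$. In the second case, the allowed positions imply that $\mathbf p_\alpha$ and $\mathbf q_{v_0}$ are orthogonal.

Conversely, suppose that $\mathbf p_\alpha$ and $\mathbf q_v$ are orthogonal. Set $v_0=v$ and $v_i=v\,\mathbf p_\alpha[i]$, and let the $u_l$ be the bits of $\alpha$. Then (7) gives $s=dn+\alpha$. Setting all ticks correctly satisfies every constraint and gives $J=0$.

Hence $\max J=0$ if there is an orthogonal pair, and $\max J\le-\varepsilon$ otherwise. Since $\Delta=\Omega(1)$, the optimal slack objective is $1$ in the first case and at most $1-\Omega(\varepsilon)$ in the second.

**Step 6: Finite scores.** Replace each hard constraint by a polynomially large penalty, so that any violation makes $F\le-2$. Since $0\le\Delta\le1$, a violating labelling has margin objective at most $-1$ and slack objective at most $0$. Round all scores to multiples of $2^{-\lceil7\log_2M\rceil}$. This changes either objective by $O(M^{-6})$, so a gap of $\Omega(M^{-4})$ remains.

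The construction takes $\tilde O(M)$ time. An $O(M^{2-\delta})$ algorithm with error $M^{-5}$, where we may assume $\delta<1$, would therefore solve OV in time $n^{2-\delta}(d+\log n)^{O(1)}$. This contradicts the hypothesis. ∎

*Remark.* As in [2], we allow an arbitrary additive constant in $F$. The SSVM normalisation $F(\mathbf y^*)=1$ for slack scaling can be imposed at treewidth $2$. Choose one of the forced false positives and let every factor depend on it. When its label is $1$, use the score above. When its label is $0$, use $F=1-|\{i:y_i\ne y_i^*\}|$, which gives slack objective at most $0$.

## Appendix D: Proof of Proposition 1

For each block, store the best score for every value of $S$. By (2), a block of level $j$ needs $O(1)$ convolutions of length $O(m)$, where $m=2^j$. Scale the scores to integers and represent unattained counts by a sufficiently negative number.

For $m\le M^{\theta-1}$, naive convolution costs $O(Mm)\le O(M^\theta)$ per level. For larger $m$, the entries are polynomially bounded in $m$, and a level costs $O((M/m)m^\theta)\le O(M^\theta)$. A randomised routine is repeated $O(\log M)$ times. Evaluating $H$ on the top array proves part 1.

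For part 2, enumerate the $O(M)$ values $v$ of the denominator. For each one, use the same procedure to maximise $vF+U$ subject to $V=v$, and divide the result by $v$. ∎
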